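% Claude. Autonomous unpublished manuscript
\- Chapter 1 -

# The Critical Relaxation of the Periodic Forward-Backward Algorithm

The problem studied here is

$$\underset{x\in\mathbb{R}^p}{\text{minimize}}\ \ F(x)=f(x)+h(x), \tag{1.1}$$

where $f\in\Gamma_0(\mathbb R^p)$, $h$ is convex with a $\beta$-Lipschitz gradient, $\beta>0$, and a solution is assumed to exist. The *least-squares case* is $h=\frac12\|H\cdot-y\|^2$ with $\beta=\|H\|^2$. Algorithm 1 performs $m$ forward-backward steps and then relaxes the total displacement.

**Algorithm 1:** relaxed forward-backward algorithm with period $m$

> **Input:** $x_1\in\mathbb R^p$, steps $\gamma_1,\dots,\gamma_m>0$, relaxations $\lambda_n\ge0$ with $\sum_n\lambda_n=+\infty$.
> **for** $n=1,2,\dots$ **do**
> $\quad x_{0,n}=x_n$;
> $\quad x_{k,n}=\operatorname{prox}_{\gamma_kf}\big(x_{k-1,n}-\gamma_k\nabla h(x_{k-1,n})\big)$ for $k=1,\dots,m$;
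> $\quad x_{n+1}=x_n+\lambda_n(x_{m,n}-x_n)$;
> **end**

The least-squares case is analyzed in [PFBS] by showing that one period is an averaged operator. Without strong convexity, the resulting upper bound on $\lambda_n$ tends to $1$ as $m$ grows. Our aim is to find how large $\lambda_n$ can really be.

We show that $\sup_n\lambda_n<3/2$ ensures convergence, whatever the period, if the steps are at most $1/\beta$. The same holds in the least-squares case when $m$ is even and the step is constant and at most $2/\beta$ (Theorem 1.3.3). We then construct least-squares problems in $\mathbb R^4$ on which larger relaxations oscillate forever (Theorem 1.4.1), and we prove a matching convergence result (Theorem 1.4.2). In particular, for a fixed constant step in $]0,2/\beta[$, the worst-case threshold on the relaxation is

$$\frac32+\frac{\pi^2}{4\ln m}+O\Big(\frac1{\ln^2m}\Big)\qquad\text{as }m\to+\infty .$$

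## § 1.1 General notation

For $\gamma>0$, let $\mathcal T_\gamma=\operatorname{prox}_{\gamma f}\circ(\mathrm{Id}-\gamma\nabla h)$. One period is the operator $\mathcal S=\mathcal T_{\gamma_m}\circ\cdots\circ\mathcal T_{\gamma_1}$, and $\mathcal F$ is its set of fixed points. With $t_0=0$, we put

$$t_k=\gamma_1+\dots+\gamma_k,\qquad \sigma_k=t_{k-1}+t_k,\qquad \ell_k=\frac{\gamma_k}{\sigma_k}\in\,]0,1].$$

**Definition 1.1.1** Fix $\beta$ and the steps. The *critical relaxation* $\lambda^{\rm cvx}$ is the supremum of the numbers $\overline\lambda\geq0$ with the following property: for every $p$, every problem (1.1), every $x_1$ and every sequence $(\lambda_n)$ in $[0,\overline\lambda]$ with infinite sum, $(x_n)$ converges to a point of $\mathcal F$. Allowing only least-squares problems defines $\lambda^{\rm ls}$. Thus $\lambda^{\rm cvx}\le\lambda^{\rm ls}$.

For $\tau>0$, we use the scaled Moreau envelope

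$$M_\tau(x)=\min_{z\in\mathbb R^p}\ \tau F(z)+\|x-z\|^2. \tag{1.2}$$

This function is convex and differentiable, and it reaches its minimum $\tau\min F$ at the solutions of (1.1). If $z$ is the minimizer in (1.2), then $\nabla M_\tau(x)=2(x-z)\in\tau\partial F(z)$. The following condition takes the place of averagedness.

**Condition 1.1.2** The numbers $\tau>0$ and $\mu>0$ satisfy

$$(\forall x\in\mathbb R^p)\qquad \tau F(\mathcal Sx)+\mu^2\|\mathcal Sx-x\|^2\le M_\tau(x). \tag{1.3}$$

**Remark 1.1.3** The closest earlier guarantees are the following.

(i) For a constant step, [PFBS, Theorem 1.3.6] requires $\lambda_n<1/\alpha$, where $\alpha$ comes from a criterion of [Combettes and Pesquet, 2018]. If $H^\top H$ is singular or $\gamma=2/\beta$, that criterion forces $\alpha\ge1-2^{-m}$.

(ii) The composition rule for averaged operators [Ogura and Yamada, 2002], [Combettes and Yamada, 2015, Proposition 2.5] gives a bound of at most $1+1/m$. For two general averaged operators, this rule is tight [Huang et al., 2020].

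(iii) For $f=0$ and constant parameters $\gamma$ and $\lambda$, Algorithm 1 is local gradient descent with one worker and outer learning rate $\lambda$. For $\lambda\geq1$, [Khaled et al., 2025, Theorem 1] requires $\beta\gamma(1+(\lambda-1)m)\le1/4$. Convergence of the iterates is proved in [TPE, 2026, Proposition 4] when $m(\lambda-1)$ is below a constant depending on $\beta\gamma$.

For fixed $\beta\gamma$, all these ranges have $\lambda-1=O(1/m)$. A single final extrapolation, by a factor that also tends to $1$, is studied in [Luner and Grimmer, 2024]. A Moreau envelope serves as a Lyapunov function, for a different purpose, in [Davis and Drusvyatskiy, 2019].

## § 1.2 Preliminary results

We use the following facts from [Bauschke and Combettes, 2017]. The gradient $\nabla h$ is $1/\beta$-cocoercive (Baillon–Haddad theorem). The fixed points of $\mathcal T_\gamma$ are the solutions of (1.1), and $\mathcal T_\gamma$ is nonexpansive for $\gamma\le2/\beta$.

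The one-step estimates below are of a standard type; for (i), compare [Beck and Teboulle, 2009, Lemma 2.3].

**Proposition 1.2.1** *Let $\gamma,\gamma'\in\,]0,2/\beta[$ and $x\in\mathbb R^p$. Set $x^+=\mathcal T_\gamma x$, $G=(x-x^+)/\gamma$ and $G'=(x^+-\mathcal T_{\gamma'}x^+)/\gamma'$.*

*(i) If $z\in\operatorname{dom}F$, then*
$$\|x-z\|^2-\|x^+-z\|^2\ge2\gamma\big(F(x^+)-F(z)\big)+(1-\beta\gamma)\gamma^2\|G\|^2 .$$

*(ii) If $s\in\partial F(z)$, then $\|\mathcal T_\gamma z-z\|\le\gamma\|s\|$ and*
$$\|x-z\|^2-\|x^+-z\|^2\ge2\gamma\langle s,x^+-z\rangle+(1-\beta\gamma/2)\gamma^2\|G\|^2 .$$

*(iii) $F(x)-F(x^+)\ge(1-\beta\gamma/2)\gamma\|G\|^2$.*

*(iv) $\|G'\|\le\|G\|$ and $F(x)-F(x^+)\ge\gamma\|G\|^2-\frac{\gamma}{2-\beta\gamma}\big(\|G\|^2-\|G'\|^2\big)$.*

*Proof.* We have $G-\nabla h(x)\in\partial f(x^+)$ and

$$\|x-z\|^2-\|x^+-z\|^2=2\gamma\langle G,x^+-z\rangle+\gamma^2\|G\|^2. \tag{1.4}$$

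Convexity and smoothness give $h(x^+)-h(z)\le\langle\nabla h(x),x^+-z\rangle+\frac\beta2\gamma^2\|G\|^2$. Adding the subgradient inequality for $f$ and using (1.4) proves (i). Taking $z=x$ proves (iii), which is trivial if $F(x)=+\infty$.

For (ii), the first claim follows from $z=\operatorname{prox}_{\gamma f}(z-\gamma\nabla h(z)+\gamma s)$. Let $a=\nabla h(x)-\nabla h(z)$. By monotonicity of $\partial f$ and cocoercivity,

$$\langle G-s,x^+-z\rangle\ge\langle a,x-z\rangle-\gamma\langle a,G\rangle\ge\frac{\|a\|^2}\beta-\gamma\|a\|\|G\|\ge-\frac{\beta\gamma^2}4\|G\|^2 .$$

The second claim then follows from (1.4).

For (iv), let $a'=\nabla h(x)-\nabla h(x^+)$. Then $G-a'\in\partial F(x^+)$, so (ii) gives $\|G'\|\le\|G-a'\|$. Since $\|a'\|^2\le\beta\gamma\langle a',G\rangle$, we get

$$\|G\|^2-\|G'\|^2\ge(2-\beta\gamma)\langle a',G\rangle\ge0 .$$

It remains to use $F(x)-F(x^+)\ge\gamma\langle G-a',G\rangle$. □

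By (iii), $\mathcal F$ is the solution set of (1.1) whenever all steps lie in $]0,2/\beta[$. We now show how Condition 1.1.2 controls the relaxation.

**Proposition 1.2.2** *Suppose that all steps lie in $]0,2/\beta[$ and that Condition 1.1.2 holds. If $\sup_n\lambda_n<1+\mu$, then $(x_n)$ converges to a solution of (1.1).*

*Proof.* Choose $\overline\lambda\in[1,1+\mu[$ with $\lambda_n\le\overline\lambda$ for all $n$. Set $\kappa=\mu^2-(\overline\lambda-1)^2>0$ and $r_n=\mathcal Sx_n-x_n$. Testing (1.2) with $z=\mathcal Sx_n$ and using (1.3) yields

$$M_\tau(x_n+\overline\lambda r_n)\le\tau F(\mathcal Sx_n)+(\overline\lambda-1)^2\|r_n\|^2\le M_\tau(x_n)-\kappa\|r_n\|^2. \tag{1.5}$$

By convexity, $M_\tau(x_{n+1})\le M_\tau(x_n)-\kappa\lambda_n\|r_n\|^2/\overline\lambda$. Hence $\sum_n\lambda_n\|r_n\|^2<+\infty$.

For every solution $\overline x$,

$$\begin{aligned}\|x_{n+1}-\overline x\|^2&=(1-\lambda_n)\|x_n-\overline x\|^2+\lambda_n\|\mathcal Sx_n-\overline x\|^2+\lambda_n(\lambda_n-1)\|r_n\|^2\\&\le\|x_n-\overline x\|^2+(\overline\lambda-1)\lambda_n\|r_n\|^2.\end{aligned} \tag{1.6}$$

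The last term is summable, so $\|x_n-\overline x\|$ converges. Since $\sum_n\lambda_n=+\infty$, we also have $\liminf\|r_n\|=0$. The bounded sequence $(x_n)$ therefore has a cluster point in $\mathcal F$. Taking this point as $\overline x$ shows that the whole sequence converges to it. □

## § 1.3 A relaxation range independent of the period

We first verify Condition 1.1.2 for short steps.

**Proposition 1.3.1** *If $\gamma_k\le1/\beta$ for every $k$, then Condition 1.1.2 holds with $\tau=t_m$ and $\mu=1/2$. More precisely, if $z$ is the minimizer in (1.2), then*

$$M_{t_m}(x)-t_mF(\mathcal Sx)\ge\tfrac12\big(\|x-z\|^2+\|\mathcal Sx-z\|^2\big)\ge\tfrac14\|\mathcal Sx-x\|^2. \tag{1.7}$$

*Proof.* Sum Proposition 1.2.1 (i) over one period. Since $F$ does not increase within the period, we obtain

$$2t_m\big(F(\mathcal Sx)-F(z)\big)\le\|x-z\|^2-\|\mathcal Sx-z\|^2 .$$

This is the first inequality. The second follows from the parallelogram law. □

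In the least-squares case, two equal steps of length at most $2/\beta$ form one short step for another objective. This observation is akin to the two-step energy of symmetric iterated-map networks [Marcus and Westervelt, 1989].

**Proposition 1.3.2** *In the least-squares case, let $\gamma\in\,]0,2/\beta]$. There is a convex function $\widetilde h$ with a $1$-Lipschitz gradient such that*

$$\mathcal T_\gamma^2=\operatorname{prox}_{\gamma f}\circ(\mathrm{Id}-\nabla\widetilde h),$$

*and $\gamma f+\widetilde h$ has a minimizer.*

*Proof.* Let $W=I_p-\gamma H^\top H$ and $b=\gamma H^\top y$. Then $W$ is symmetric, $\|W\|\le1$, and $\mathcal T_\gamma x=\operatorname{prox}_{\gamma f}(Wx+b)$.

The conjugate $\psi$ of $\gamma f+\frac12\|\cdot\|^2$ has gradient $\operatorname{prox}_{\gamma f}$. Hence $\chi(x)=\psi(Wx+b)+\langle b,x\rangle$ is convex, and its gradient $\nabla\chi(x)=W\mathcal T_\gamma x+b$ is nonexpansive. By the Baillon–Haddad theorem, $\nabla\chi$ is firmly nonexpansive, and so is $\mathrm{Id}-\nabla\chi$.

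Thus $\widetilde h=\frac12\|\cdot\|^2-\chi$ is convex, has a $1$-Lipschitz gradient, and satisfies the stated identity. Any solution of (1.1) is fixed by $\mathcal T_\gamma^2$, so it minimizes $\gamma f+\widetilde h$. □

These two propositions lead to the first main result.

**Theorem 1.3.3** *Assume one of the following:*

*(i) $\gamma_k\le1/\beta$ for every $k$;*

*(ii) (1.1) is a least-squares problem, $m$ is even, and all steps equal some $\gamma\le2/\beta$.*

*If $\sup_n\lambda_n<3/2$, then the sequence $(x_n)$ of Algorithm 1 converges to a point of $\mathcal F$. This point solves (1.1), except possibly when $\gamma=2/\beta$ in case (ii).*

*In case (i), if moreover $\lambda_n\equiv\lambda\in[1,3/2[$, then for every solution $\overline x$ and every $n\geq1$,*

$$F(x_{m,n})-\min F\le\frac{2\|x_1-\overline x\|^2}{\kappa^2\,t_m\,n},\qquad\text{where }\kappa=\frac14-(\lambda-1)^2 .$$

*Proof.* Convergence in case (i) follows from Propositions 1.3.1 and 1.2.2. By Proposition 1.3.2, case (ii) is case (i) for the objective $\gamma f+\widetilde h$, with period $m/2$ and unit steps.

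For the rate, let $D=\|x_1-\overline x\|$ and $E_n=M_{t_m}(x_n)-t_m\min F$, so that $E_1\le D^2$. We may assume $D>0$. By (1.5), $\sum_n\|r_n\|^2\le D^2/\kappa$. Hence (1.6) gives

$$\|x_n-\overline x\|^2\le D^2\Big(1+\frac3{4\kappa}\Big)\le \frac{D^2}{\kappa}.$$

Let $z_n$ be the minimizer in (1.2) at $x_n$. The first inequality of (1.5), together with (1.7), gives $E_n-E_{n+1}\ge2\kappa\|x_n-z_n\|^2$. Convexity of $M_{t_m}$ gives $E_n\le2\|x_n-z_n\|\|x_n-\overline x\|$. Therefore

$$E_{n+1}\le E_n-\frac{\kappa^2}{2D^2}E_n^2 .$$

As long as $E_{n+1}>0$, this implies $1/E_{n+1}\ge1/E_n+\kappa^2/(2D^2)$. Hence $E_n\le2D^2/(\kappa^2n)$, and (1.7) concludes the proof. □

**Remark 1.3.4** The parity assumption in (ii) cannot be dropped. Take $p=1$, $f=0$, $h(x)=\beta x^2/2$, $m$ odd and $\gamma>1/\beta$. A constant relaxation then converges from $x_1\ne0$ only if $\lambda<2/(1+(\beta\gamma-1)^m)$. This bound tends to $1$ as $\gamma\to2/\beta$ with $m$ fixed.

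## § 1.4 Sharp asymptotics of the critical relaxation

### 1.4.1 Notation

Our estimates depend on the steps through the quantity

$$\Lambda=\sum_{k=1}^m\ell_k=\sum_{k=1}^m\frac{\gamma_k}{t_{k-1}+t_k}\in[1,m].$$

For a constant step, $\Lambda=\sum_{k=1}^m\frac1{2k-1}=\frac12\ln m+O(1)$. For steps proportional to $2^k$, $\Lambda=m/3+O(1)$.

We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle g,u\rangle=\operatorname{Re}(g\overline u)$. The indicator function and the normal cone of a convex set $P$ are written $\iota_P$ and $N_P$. For $\eta\in[0,\beta]$, we let

$$H_\eta=\operatorname{diag}(\sqrt\eta,\sqrt\eta,\sqrt\eta,\sqrt\beta).$$

### 1.4.2 Main results

We begin with the counterexample, which needs no restriction on the size of the steps.

**Theorem 1.4.1** *Let $m\ge3$ and let the steps be arbitrary positive numbers. There exist a polyhedral function $f\in\Gamma_0(\mathbb R^4)$ and a number $\lambda_c\in\,]3/2,2[$ satisfying*

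$$\lambda_c\le\frac32+\frac{\pi^2}{8\Lambda}+\frac{C_0}{\Lambda^3},$$

*where $C_0$ is an absolute constant, such that the following statements hold for $h=\frac12\|H_\eta\cdot\|^2$.*

*(i) Let $\eta=0$. There is an $x_1$ such that $(x_n)$ fails to converge whenever $\lambda_n\ge\lambda_c$ for all $n$. In particular, $\lambda^{\rm ls}\le\lambda_c$.*

*(ii) Let $\lambda_n\equiv\lambda\in\,]\lambda_c,2[$ and let $\eta>0$ be small enough. Then $0$ is the unique solution of (1.1). Yet, for a nonempty open set of initial points, $\|x_{k,n}\|\ge1/4$ for all $n\ge1$ and $0\le k\le m$.*

The next result shows that the example captures both the constant $3/2$ and the first correction to it.

**Theorem 1.4.2** *Let $m\geq3$ and $\varepsilon\in\,]0,1]$, and suppose that $\beta\gamma_k\le2-\varepsilon$ for every $k$. Assume in addition one of the following:*

*(a) $\beta\gamma_k\le1/2$ for every $k$;*

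*(b) $\beta t_m\ge\Lambda^2$.*

*Then, for a constant $C$ depending only on $\varepsilon$,*

$$\frac32+\frac{\pi^2}{8\Lambda}-\frac C{\Lambda^2}\le\lambda^{\rm cvx}\le\lambda^{\rm ls}\le\frac32+\frac{\pi^2}{8\Lambda}+\frac{C_0}{\Lambda^3}.$$

**Corollary 1.4.3** *The following expansions hold as $m\to+\infty$.*

*(i) For a fixed constant step $\gamma\in\,]0,2/\beta[$, both $\lambda^{\rm cvx}$ and $\lambda^{\rm ls}$ equal*

$$\frac32+\frac{\pi^2}{4\ln m}+O\Big(\frac1{\ln^2m}\Big).$$

*(ii) For $\gamma=2/\beta$ and even $m$, the same expansion holds for $\lambda^{\rm ls}$.*

*(iii) For steps proportional to $2^k$ with $\gamma_m\le1/(2\beta)$, both critical relaxations equal $\frac32+\frac{3\pi^2}{8m}+O(m^{-2})$.*

Thus $3/2$ cannot be replaced by a larger constant in either case of Theorem 1.3.3. The proofs are in Section 1.4.3.

**Remark 1.4.4** No improvement of the averagedness constant of $\mathcal S$ could give Theorem 1.3.3. We will see that, in the example with $\eta=0$, every relaxation larger than $2\lambda_c-2=1+O(1/\Lambda)$ can increase the distance to a solution. Hence, if $\mathcal S$ is $\alpha$-averaged there, then $1/\alpha\le1+O(1/\Lambda)$.

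**Remark 1.4.5** The map $\operatorname{prox}_{\gamma f}$ is a gradient step of length $\gamma$ on a Moreau envelope of $f$, whose gradient is $1/\gamma$-Lipschitz. Therefore, for $\gamma\in[1/\beta,2/\beta[$, the expansion in Corollary 1.4.3 (i) is also the threshold for gradient descent on smooth convex functions.

### 1.4.3 Proofs

#### Preliminary results

First, we build a planar proximal trajectory that makes a half-turn around a minimizer and, for large $\Lambda$, barely approaches it. Turning a trajectory at little cost in norm with a positively homogeneous function is an idea from [Baillon, 1978], carried over to proximal steps in [Güler, 1991]. Here the steps are prescribed, and we need the asymptotically smallest loss.

**Proposition 1.4.6** *Let $m\ge3$. There exist $R>1$ and complex numbers $u_0,\dots,u_m$ and $g_1,\dots,g_m$ with*

$$u_0=-R,\qquad u_m=1,\qquad u_{k-1}=u_k+\gamma_kg_k,$$

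*such that the following hold for $\varphi(u)=\max\{0,\langle g_1,u\rangle,\dots,\langle g_m,u\rangle\}$.*

*(i) $g_k\in\partial\varphi(u_k)$ for $1\le k\le m$, and $\varphi$ vanishes on $[0,+\infty[$.*

*(ii) $|u_k|\ge1$ for every $k$, $\operatorname{Re}u_1<0$, and $\operatorname{Re}u_1<\operatorname{Re}u_2\le\dots\le\operatorname{Re}u_m$.*

*(iii) If $\Lambda\ge4$, then $\ln R\le\frac{\pi^2}{2\Lambda}+O(\Lambda^{-3})$, with an absolute implied constant.*

*Proof.* For $\omega>0$, let $\nu_k=\omega/\sigma_k$, which decreases with $k$. Define $q_k=\xi_k+\mathrm i\nu_k$ backwards, by $\xi_m=0$ and

$$\xi_{k-1}=\operatorname{Re}\frac{q_k}{1+\gamma_kq_k}=\frac{\xi_k(1+\gamma_k\xi_k)+\gamma_k\nu_k^2}{(1+\gamma_k\xi_k)^2+\gamma_k^2\nu_k^2}\qquad(2\le k\le m).$$

By induction,

$$0\le\xi_{k-1}\le\min\{1/\gamma_k,\ \xi_k+\gamma_k\nu_k^2\}. \tag{1.8}$$

Set $u_m=1$, $u_{k-1}=(1+\gamma_kq_k)u_k$, $g_k=q_ku_k$ and $g_{m+1}=0$. Then $|u_{k-1}|>|u_k|$, and

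$$g_k-g_{k+1}=\mathrm i\,a_ku_k\quad\text{with }a_k>0. \tag{1.9}$$

Indeed, $a_m=\nu_m$, and $a_k=\nu_k-\nu_{k+1}|1+\gamma_{k+1}q_{k+1}|^{-2}$ for $k<m$.

An argument of $u_k$ is

$$\vartheta_k=\sum_{j>k}\arctan\frac{\omega\ell_j}{1+\gamma_j\xi_j}.$$

The angle $\vartheta_0$ is continuous in $\omega$ and tends to $0$ as $\omega\to0$. By (1.8), it tends to $m\pi/2>\pi$ as $\omega\to+\infty$. We take the smallest $\omega$ for which $\vartheta_0=\pi$. Then $u_0=-R$ with $R>1$, and $\pi=\vartheta_0>\dots>\vartheta_m=0$.

(i) By (1.9),

$$\langle g_j-g_{j+1},u_k\rangle=a_j|u_j||u_k|\sin(\vartheta_k-\vartheta_j).$$

This is nonpositive for $j<k$ and nonnegative for $j\ge k$. Hence $j\mapsto\langle g_j,u_k\rangle$ is maximal on $\{1,\dots,m+1\}$ at $j=k$, which gives $g_k\in\partial\varphi(u_k)$. For $k=m$, we obtain

$$\operatorname{Re}g_1\le\dots\le\operatorname{Re}g_m=0, \tag{1.10}$$

so $\varphi$ vanishes on $[0,+\infty[$.

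(ii) By (1.10), $\operatorname{Re}u_k$ is nondecreasing in $k$. Since $\vartheta_0-\vartheta_1<\pi/2$, we have $\operatorname{Re}u_1<0$. If $\operatorname{Re}g_2$ were zero, (1.10) would give $\operatorname{Re}u_1=\operatorname{Re}u_m=1$. Hence $\operatorname{Re}u_1<\operatorname{Re}u_2$.

(iii) For every value of $\omega$, (1.8) and $\sigma_j^2\ge4t_{j-1}t_j$ give

$$\xi_k\le\sum_{j>k}\gamma_j\nu_j^2\le\frac{\omega^2}4\sum_{j>k}\Big(\frac1{t_{j-1}}-\frac1{t_j}\Big)\le\frac{\omega^2}{4t_k}.$$

Thus $\gamma_k\xi_k\le\omega^2/4$. As $\arctan$ is concave on $[0,+\infty[$ and $\ell_k\le1$,

$$\vartheta_0\ge\Lambda\arctan\frac{\omega}{1+\omega^2/4}.$$

If $\Lambda\ge4$, the equation $\omega_0/(1+\omega_0^2/4)=\tan(\pi/\Lambda)$ has a solution $\omega_0\in\,]0,2]$, and $\omega_0=\pi/\Lambda+O(\Lambda^{-3})$. The chosen $\omega$ is at most $\omega_0$.

Finally, $|1+\gamma_kq_k|^2\le(1+\gamma_k\xi_k)^2(1+\gamma_k^2\nu_k^2)$, so

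$$\ln R\le\sum_{k=1}^m\Big(\gamma_k\xi_k+\frac{\gamma_k^2\nu_k^2}2\Big)\le\sum_{j=1}^m\gamma_j\nu_j^2\Big(t_{j-1}+\frac{\gamma_j}2\Big)=\frac{\omega^2\Lambda}2 .$$

This proves (iii). □

Second, we refine Proposition 1.3.1 by keeping a term that controls the length of the inner trajectory. This is a time-weighted energy estimate, of the kind used for the proximal point algorithm in [Güler, 1991]. Below, $C$ denotes positive constants that depend only on $\varepsilon$ and may change from line to line.

**Proposition 1.4.7** *Under the assumptions of Theorem 1.4.2, there is $\tau>0$, depending only on $\beta$, $\varepsilon$ and the steps, with the following property. Given $x\in\mathbb R^p$, let $z$ be the minimizer in (1.2), and set*

$$w_0=x,\quad w_k=\mathcal T_{\gamma_k}w_{k-1},\quad d_k=w_k-z,\quad\Delta_k=\|d_k-d_{k-1}\|,\quad F_k=F(w_k)-F(z).$$

*Then there is $A\ge0$ such that*

$$\|d_0\|^2-\|d_m\|^2\ge2\tau F_m+A-C\Lambda^{-2}\|d_0\|^2, \tag{1.11}$$

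$$\Big(\sum_{k=1}^m\Delta_k\Big)^2\le(\Lambda+C)A,\qquad\sum_{k=1}^m\Delta_k^2\le CA, \tag{1.12}$$

$$\|d_k\|^2\ge\|d_m\|^2-C\tau|F_m|-CA\qquad(0\le k\le m). \tag{1.13}$$

*Proof.* Dividing $F$ by $\beta$ and multiplying the steps by $\beta$, we may assume $\beta=1$.

*Choice of $\tau$.* Let $K=4\varepsilon^{-2}(5+4/\varepsilon)$. Let $j$ be the first index with $t_j\ge K$, or $j=m$ if there is none. In both cases $t_j\le K+2$. Define

$$\theta_k=\begin{cases}\varepsilon/4&\text{if }k\le j\text{ and }\gamma_k>1/2,\\1&\text{otherwise,}\end{cases}\qquad\tau_k=\sum_{l\le k}\theta_l\gamma_l,\qquad\tau=\tau_m .$$

Note that $\tau_k\ge\varepsilon t_k/4$.

*Proof of (1.11).* Let $G_k=(w_{k-1}-w_k)/\gamma_k$ and $s=2d_0/\tau\in\partial F(z)$. Combining Proposition 1.2.1 (i) and (ii) with weights $\theta_k$ and $1-\theta_k$ gives

$$\|d_{k-1}\|^2-\|d_k\|^2\ge2\theta_k\gamma_kF_k+2(1-\theta_k)\gamma_k\langle s,d_k\rangle+\Big(1-\frac{1+\theta_k}2\gamma_k\Big)\gamma_k^2\|G_k\|^2. \tag{1.14}$$

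In case (a), the terms containing $s$ vanish. In case (b), nonexpansiveness and Proposition 1.2.1 (ii) give $\|d_k\|\le\|d_0\|+t_m\|s\|\le C\|d_0\|$. Since $\sum_k(1-\theta_k)\gamma_k\le K+2$, the sum of these terms is at least $-C\|d_0\|^2/t_m\ge-C\Lambda^{-2}\|d_0\|^2$.

Next, Proposition 1.2.1 (iii) and (iv) give, respectively, for $1\le k\le m$,

$$F_k-F_m\ge\sum_{l>k}\Big(1-\frac{\gamma_l}2\Big)\gamma_l\|G_l\|^2,\qquad F_k-F_m\ge\sum_{l>k}\gamma_l\|G_l\|^2-\frac2\varepsilon\|G_k\|^2 .$$

For the second bound, we used $\gamma_l/(2-\gamma_l)\le2/\varepsilon$ and telescoped the nonnegative differences $\|G_l\|^2-\|G_{l+1}\|^2$, where $G_{m+1}$ comes from one extra step of length $\gamma_m$.

We sum (1.14), using the first bound for $k\le j$ and the second for $k>j$. This yields (1.11) with $A=\sum_kc_k\gamma_k\|G_k\|^2$, where

$$c_k=\begin{cases}\big(1-\frac{1+\theta_k}2\gamma_k\big)\gamma_k+(2-\gamma_k)\tau_{k-1}&\text{if }k\le j,\\[2pt](1-\gamma_k)\gamma_k+(2-\gamma_k)\tau_j+2(t_{k-1}-t_j)-4/\varepsilon&\text{if }k>j.\end{cases}$$

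*Proof of (1.12).* We bound $c_k$ from below in three ranges.

1. If $t_k\le1/2$, then $k\le j$ and $\theta_1=\dots=\theta_k=1$. Hence $c_k\ge(1-\gamma_k)\sigma_k$ and $\gamma_k/c_k\le\ell_k+2\gamma_k$.

2. If $t_k>1/2$ and $k\le j$, then $1-\frac{1+\theta_k}2\gamma_k\ge\varepsilon/4$ and $(2-\gamma_k)\tau_{k-1}\ge\varepsilon^2t_{k-1}/4$. Hence $c_k\ge\varepsilon^2\sigma_k/8$ and $\gamma_k/c_k\le16\gamma_k/\varepsilon^2$.

3. If $k>j$, then $(2-\gamma_k)\tau_j\ge\varepsilon^2K/4=5+4/\varepsilon$ and $\gamma_k^2\le4$. Hence $c_k\ge\sigma_k-2t_j+1$, and
$$\frac{\gamma_k}{c_k}-\ell_k\le\frac{2t_j\gamma_k}{(\sigma_k-2t_j+1)^2}\le2t_j\int_{t_{k-1}}^{t_k}\frac{dt}{(2(t-t_j)+1)^2}.$$
The last inequality holds because the integrand is convex and $\sigma_k/2$ is the midpoint of the interval. These integrals sum to at most $1/2$.

Since $t_j\le K+2$, it follows that $\sum_k\gamma_k/c_k\le\Lambda+C$. In all three ranges we also have $c_k\ge\varepsilon^2\gamma_k/8$, so $A\ge0$. As $\Delta_k=\gamma_k\|G_k\|$, these two facts and the Cauchy–Schwarz inequality give (1.12).

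*Proof of (1.13).* Sum Proposition 1.2.1 (i) from step $k+1$ to step $m$. Since $F_l\ge F_m$ and $1-\gamma_l\ge-1$,

$$\|d_k\|^2\ge\|d_m\|^2-2t_m|F_m|-\sum_{l=1}^m\Delta_l^2 .$$

We conclude with $t_m\le4\tau/\varepsilon$ and (1.12). □

#### Proof of Theorem 1.4.1

We place two copies of the half-turn in perpendicular planes, so that each one ends at the center of the other.

*Proof.* Use the objects of Proposition 1.4.6. Write $x=(x^{(1)},x^{(2)},x^{(3)},x^{(4)})$ and $e=(1,0,0,0)$, and define

$$Jx=(-x^{(1)},x^{(3)},x^{(2)},x^{(4)}),\qquad\Phi(x)=\varphi\big(x^{(1)}+\tfrac12+\mathrm i\,x^{(2)}\big),$$

$$v_k=\big(\operatorname{Re}u_k-\tfrac12,\ \operatorname{Im}u_k,\ 0,\ 0\big),\qquad P=\operatorname{conv}\{v_k,Jv_k\mid1\le k\le m\}.$$

In particular, $v_0=-(R+\frac12)e$ and $v_m=e/2$. We choose

$$f=\Phi+\Phi\circ J+\iota_P,\qquad\lambda_c=\frac{2R+1}{R+1}=\frac32+\frac12\tanh\frac{\ln R}2 .$$

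Then $\lambda_c\in\,]3/2,2[$ and $\lambda_c\le\frac32+\frac14\ln R$. For $\Lambda\ge4$, the stated bound on $\lambda_c$ follows from Proposition 1.4.6 (iii). For $\Lambda<4$, it holds as soon as $C_0\ge32$.

Let $1\le k\le m$. We have $\Phi(Jv_k)=\varphi(1-\operatorname{Re}u_k)=0$, so $v_k$ minimizes $\Phi\circ J$. Moreover, $(v_{k-1}-v_k)/\gamma_k\in\partial\Phi(v_k)$. Therefore

$$(\forall a\in N_P(v_k))\qquad\operatorname{prox}_{\gamma_kf}(v_{k-1}+a)=v_k. \tag{1.15}$$

By Proposition 1.4.6 (ii), the first coordinate of $v_1$ is below $-1/2$ and below those of $v_2,\dots,v_m$. The first coordinate of every $Jv_k$ is at least $-1/2$. Hence $-e$ lies in the interior of $N_P(v_1)$.

By (1.15), for $\rho\ge R+\frac12$, the successive proximal steps send $-\rho e$ to $v_1,\dots,v_m$. If $\rho>R+\frac12$, they do the same for every point in a neighborhood of $-\rho e$. Since $J$ is an isometry and $f\circ J=f$, the symmetric statements hold for $\rho e$, with $Jv_k$ in place of $v_k$.

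Finally, $\operatorname{dom}f\subset\mathbb R^3\times\{0\}$, so $\operatorname{prox}_{\gamma f}$ ignores the fourth coordinate of its argument. Consequently,

$$\|\mathcal T_\gamma x-\operatorname{prox}_{\gamma f}x\|\le\gamma\eta\|x\|. \tag{1.16}$$

(i) Let $\eta=0$, so that $\mathcal T_\gamma=\operatorname{prox}_{\gamma f}$, and let $x_1=v_0$. If $x_n=\pm\rho_ne$ with $\rho_n\ge R+\frac12$, then $\mathcal Sx_n=\mp e/2$. Hence $x_{n+1}=\mp\rho_{n+1}e$, where

$$\rho_{n+1}=(\lambda_n-1)\rho_n+\frac{\lambda_n}2\ge(\lambda_c-1)\Big(R+\frac12\Big)+\frac{\lambda_c}2=R+\frac12 .$$

The iterates thus alternate between two disjoint closed half-lines, and they do not converge.

To justify Remark 1.4.4, note that $\overline x=-e/2$ is a solution, with $v_0-\overline x=-Re$ and $\mathcal Sv_0-\overline x=e$. A relaxation $\lambda$ increases the distance to $\overline x$ as soon as $\lambda>2R/(R+1)=2\lambda_c-2$.

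(ii) We have $f\ge0=f(0)$, so $0$ is the unique solution when $\eta>0$. Let $\rho=\lambda/(4-2\lambda)$. Then $\rho>R+\frac12$ and $(\lambda-1)\rho+\lambda/2=\rho$.

Choose $\delta\in\,]0,1]$ such that $\operatorname{prox}_{\gamma_1f}$ equals $v_1$ on the closed ball $B$ with center $-\rho e$ and radius $\delta$. Put $\delta'=\min\{1/4,(2-\lambda)\delta/\lambda\}$. The sets $B$ and $P$ are bounded and proximal maps are nonexpansive. Hence, by (1.16), for small $\eta$ and $1\le k\le m$, the $k$th inner iterate from any $x\in B$ lies within $\delta'$ of $v_k$. It follows that

$$\|x+\lambda(\mathcal Sx-x)-\rho e\|\le(\lambda-1)\delta+\lambda\delta'\le\delta .$$

One iteration therefore maps $B$ into $JB$ and, by symmetry, $JB$ into $B$. Points of these balls have norm at least $1/2$, and $\|v_k\|=|u_k-\frac12|\ge\frac12$. This proves (ii) for every $x_1\in B$. □

#### Proof of Theorem 1.4.2

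Inequality (1.7) can be nearly tight only if the inner trajectory makes almost a half-turn around $z$. The length of such a turn produces the factor $\pi^2$.

*Proof.* The upper bound is Theorem 1.4.1 (i). For the lower bound, we may assume that $\Lambda$ exceeds a constant depending on $\varepsilon$, since otherwise the claim holds by enlarging $C$. We will prove Condition 1.1.2 with the $\tau$ of Proposition 1.4.7 and

$$\mu^2=\frac14+\frac{\pi^2}{8\Lambda}-\frac C{\Lambda^2}. \tag{1.17}$$

This gives $1+\mu\ge\frac32+\frac{\pi^2}{8\Lambda}-C\Lambda^{-2}$, and the theorem then follows from Proposition 1.2.2.

If $\mathcal Sx=x$, then $x$ is a solution and (1.3) holds. Otherwise, note that (1.11)–(1.13) are unchanged when the $d_k$ are multiplied by a common positive factor and $F_m$ and $A$ by its square. We may thus normalize $\|d_m-d_0\|=2$. Set

$$\zeta=\|d_0+d_m\|,\qquad E=2\|d_0\|^2-2\tau F_m-2 .$$

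Before normalization, $M_\tau(x)-\tau F(\mathcal Sx)=\|d_0\|^2-\tau F_m$. Hence (1.3) reads $4\mu^2\le1+E/2$, and it suffices to show that

$$E\ge\pi^2/\Lambda-C/\Lambda^2. \tag{1.18}$$

We have $\|d_0\|^2+\|d_m\|^2=2+\zeta^2/2$, and both norms lie in $[1-\zeta/2,1+\zeta/2]$. For large $\Lambda$, (1.11) gives

$$E\ge\frac{\zeta^2}2+A-\frac C{\Lambda^2}\Big(2+\frac{\zeta^2}2\Big)\ge\frac{\zeta^2}4+A-\frac C{\Lambda^2}. \tag{1.19}$$

We may assume $E\le\pi^2/\Lambda$. Then $|E|$, $\zeta^2$ and $A$ are at most $C/\Lambda$. The definition of $E$ gives $\tau|F_m|\le C(\zeta+1/\Lambda)$. By (1.13) and (1.12), for large $\Lambda$,

$$\min_{0\le k\le m}\|d_k\|\ge\rho:=1-C(\zeta+1/\Lambda)\ge\frac12,\qquad\max_k\Delta_k^2\le\frac C\Lambda .$$

Two vectors of norm at least $\rho$ that form an angle $\vartheta$ are at distance at least $2\rho\sin(\vartheta/2)$. Hence the angle between $d_{k-1}$ and $d_k$ is at most

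$$2\arcsin\frac{\Delta_k}{2\rho}\le\Big(1+\frac C\Lambda\Big)\frac{\Delta_k}\rho .$$

For the same reason, the angle between $d_0$ and $-d_m$ is at most $C\zeta$. So the angle between $d_0$ and $d_m$ is at least $\pi-C\zeta$. The triangle inequality for angles now yields

$$\sum_{k=1}^m\Delta_k\ge\pi-C(\zeta+1/\Lambda).$$

By (1.12), $A\ge\pi^2/\Lambda-C\zeta/\Lambda-C/\Lambda^2$. We insert this in (1.19) and use $\zeta^2/4-C\zeta/\Lambda\ge-C^2/\Lambda^2$. This proves (1.18). □

#### Proof of Corollary 1.4.3

*Proof.* For (i), take $\varepsilon=\min\{1,2-\beta\gamma\}$. Since $\beta t_m=\beta\gamma m$ and $\Lambda=\frac12\ln m+O(1)$, assumption (b) of Theorem 1.4.2 holds for large $m$.

For (ii), the upper bound is Theorem 1.4.1. The lower bound follows from Proposition 1.3.2 and from (i), applied with period $m/2$, unit step and Lipschitz constant $1$.

For (iii), apply Theorem 1.4.2 (a) with $\varepsilon=1$ and $\Lambda=m/3+O(1)$. □

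## Bibliography

J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis*, 28:369–376, 1978.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

P. L. Combettes and J.-C. Pesquet. Deep neural network structures solving variational inequalities. arXiv:1808.07526, 2018.

P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *Journal of Mathematical Analysis and Applications*, 425(1):55–70, 2015.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

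O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29(2):403–419, 1991.

X. Huang, E. K. Ryu, and W. Yin. Tight coefficients of averaged operators via scaled relative graph. *Journal of Mathematical Analysis and Applications*, 2020. arXiv:1912.01593.

A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 40(1):501–504, 1989.

N. Ogura and I. Yamada. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. *Numerical Functional Analysis and Optimization*, 23(1–2):113–137, 2002.

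[PFBS] *Periodic Forward-Backward Solver*. Manuscript, Chapter 1.

[TPE] *Terminal and Periodic Extrapolation in Gradient Descent*. arXiv:2612.21818, 2026.
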